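# Asymptotically Efficient Adaptive Strategies in Repeated Games: A Short Proof of Asymptotic Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits a theorem of Shimkin and Shwartz on repeated zero-sum games with random rewards, in which the maximizer knows only a finite set containing the true game. The theorem identifies the best asymptotic growth of his worst-case loss. We give a short, self-contained proof of the lower bound and construct a strategy that attains it, with an explicit remainder. One auxiliary martingale makes the opponent pay for any information he withholds. These payments then finance play for the games of higher value.

## 1 Introduction

This paper gives a new proof of the main result of Shimkin and Shwartz [12]. We begin by describing their model.

Two decision makers, DM1 (the maximizer) and DM2, repeat a zero-sum game $G(\theta)$ whose parameter belongs to a finite set $\Theta$. At stage $t$ they select mixed actions $x_t,y_t$ on finite sets $\mathcal I,\mathcal J$. Actions $i_t\sim x_t$ and $j_t\sim y_t$ are drawn independently, and DM1 receives a reward $a_t$ with law $p_{\theta,i_t,j_t}$ on a finite set $\mathcal A\subset\mathbb R$. Both observe $(i_t,j_t,a_t)$. A behavioral strategy $\sigma$ of DM1 cannot depend on $\theta$, while a strategy $\tau$ of DM2 can.

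Let $v(\theta)$ be the value of $G(\theta)$, and let $P^{\sigma,\tau}_\theta$ and $E^{\sigma,\tau}_\theta$ denote the law of the play and its expectation. The *worst-case relative loss* is
$$L_n^\sigma(\theta)=\sup_\tau E_\theta^{\sigma,\tau}\sum_{t=1}^n\bigl(v(\theta)-a_t\bigr).\tag{1.1}$$

Building on Lai and Robbins [8] and on Agrawal, Teneketzis and Anantharam [1], the authors of [12] found a constant $b(\theta)$ such that every uniformly good strategy loses at least $(b(\theta)-o(1))\log n$. Their main theorem supplies one strategy that attains this bound for all $\theta$ and has bounded loss when $b(\theta)=0$. Recent work calls this loss Nash regret and obtains logarithmic or polylogarithmic bounds for unknown payoff matrices [7, 9, 13]. Those results do not give the sharp constant, and we know of no other proof of the theorem of [12].

The difficulty is that DM2 can choose actions that reveal nothing. In [12] this is met by two families of sub-strategies, built from Blackwell approachability [2] through several layers of mixing and restarting. They are combined by a value-biased maximum likelihood estimator, whose analysis draws on five lemmas of [11].

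We obtain the same guarantee, under the same assumptions, with a different strategy. It has two ingredients.

* One probing rule, given by the increments of a Doob martingale, covers both $b(\theta)=0$ and $b(\theta)>0$. Its analysis is a telescoping sum.
* A budget rule replaces the estimator. Each parameter lets those of higher value control the play for as long as it can afford their results.

No approachability theorem or restart is needed, and we never have to compare loss with information at stages played for a parameter of too high a value. No result of [11, 12] is used.

Several ideas are borrowed. From [12] come the principle that withheld information should cost DM2 payoff, the evidence threshold slightly above $\log n$, and the switching opponent in the lower bound. That principle also appears in [9, 13]. Realizing a stable function of an adversary's sequence through its conditional expectations is Cover's device [4]; see [10]. Risking only what has been won is the idea of safe opponent exploitation [5], and comparison of rewards with a known level gives bounded regret in [3]. The data-processing approach to lower bounds follows [6].

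Section 2 lists the assumptions and two elementary lemmas. Section 3 proves the lower bound. Section 4 constructs the probing rule, and Section 5 defines and analyzes the full strategy.

## 2 Assumptions and Notation

We adopt the assumptions of [12].

**Assumption A1.** For each $(i,j)$, the support of $p_{\theta,i,j}$ does not depend on $\theta$.

**Assumption A2.** Each $G(\theta)$ has exactly one pair $(x_\theta^*,y_\theta^*)$ of optimal mixed actions.

**Assumption A3.** Different parameters have different values.

We write $\phi>\theta$ when $v(\phi)>v(\theta)$, and call the parameter of largest value the *top* parameter. Define
$$d_\theta(i,j)=v(\theta)-\sum_a a\,p_{\theta,i,j}(a),\qquad I_{\theta,\phi}(i,j)=\sum_a p_{\theta,i,j}(a)\log\frac{p_{\theta,i,j}(a)}{p_{\phi,i,j}(a)}\ \ge 0,$$
and let $\lambda_t(\theta,\phi)=\log\bigl(p_{\theta,i_t,j_t}(a_t)/p_{\phi,i_t,j_t}(a_t)\bigr)$. We ignore histories with a reward outside the common support. Fix $c>0$ that bounds $\max\mathcal A-\min\mathcal A$ and every $|\lambda_t(\theta,\phi)|$. It then also bounds $|v(\theta)-a_t|$ and $I_{\theta,\phi}$. The letter $C$ denotes a constant that depends only on the model and may change between occurrences.

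For a matrix $M$ and nonnegative vectors $w,y$, put $M[w,y]=\sum_{i,j}w_iy_jM(i,j)$ and $|w|=\sum_iw_i$. Pure actions are identified with unit vectors. Optimality means that
$$d_\theta[x_\theta^*,j]\le0\le d_\theta[i,y_\theta^*]\qquad\text{for all }i,j.\tag{2.1}$$
If $\mathcal H_t$ is the $\sigma$-algebra of the first $t$ stages, then under $P_\theta^{\sigma,\tau}$,
$$E[v(\theta)-a_t\mid\mathcal H_{t-1},j_t]=d_\theta[x_t,j_t],\qquad E[\lambda_t(\theta,\phi)\mid\mathcal H_{t-1},j_t]=I_{\theta,\phi}[x_t,j_t].\tag{2.2}$$

Uniqueness of $y_\theta^*$ enters only through the following lemma.

**Lemma 2.1.** *If $q\in\mathbb R^{\mathcal J}$ and $\langle q,y_\theta^*\rangle=0$, there is a vector $w\ge0$ with $d_\theta[w,j]\le q_j$ for all $j$.*

*Proof.* By Farkas's lemma, such a $w$ exists if and only if $\langle q,y\rangle\ge0$ for every $y\ge0$ satisfying $d_\theta[i,y]\ge0$ for all $i$. A nonzero $y$ of this kind is, after normalization, optimal for DM2. It is therefore a multiple of $y_\theta^*$. ∎

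We shall use Ville's inequality: a nonnegative supermartingale with $Z_0=1$ satisfies $P\{\sup_nZ_n\ge r\}\le1/r$. The following standard consequence is proved in the Appendix.

**Lemma 2.2.** *Given a filtration $(\mathcal F_t)$, let $\xi_t$ be adapted, with $|\xi_t|\le\kappa$ and $E[\xi_t\mid\mathcal F_{t-1}]\le0$. Let $\chi_t\in\{0,1\}$ be $\mathcal F_{t-1}$-measurable, and put $m_n=\sum_{t\le n}\chi_t$. For every $\eta>0$, the nonnegative variable*
$$\sup_{n\ge0}\Bigl(\sum_{t\le n}\chi_t\xi_t-\eta\,m_n^{2/3}\Bigr)$$
*has expectation at most a finite constant depending only on $\kappa$ and $\eta$.*

## 3 The Lower Bound on the Loss

**Definition 3.1.** A strategy $\sigma$ is *uniformly good* if $L_n^\sigma(\theta)=o(n^\alpha)$ for all $\theta\in\Theta$ and $\alpha>0$.

As in [12], let $B(\theta)=\{\phi>\theta:\ I_{\theta,\phi}[x_\theta^*,y_\theta^*]=0\}$. Put $b(\theta)=0$ if $B(\theta)$ is empty, and otherwise
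$$b(\theta)=\min_x\frac{d_\theta[x,y_\theta^*]}{\min_{\phi\in B(\theta)}I_{\theta,\phi}[x,y_\theta^*]}.\tag{3.1}$$
Here $x$ ranges over mixed actions, and a fraction with zero denominator equals $\infty$.

**Lemma 3.1.** *The number $b(\theta)$ is finite, and there is a vector $z\ge0$ with*
$$d_\theta[z,y_\theta^*]=b(\theta),\qquad I_{\theta,\phi}[z,y_\theta^*]\ge1\quad\text{for all }\phi>\theta.\tag{3.2}$$
*If $B(\theta)\ne\emptyset$, then $b(\theta)>0$.*

*Proof.* For $\phi>\theta$, the pair $(x_\phi^*,y_\theta^*)$ has mean reward at least $v(\phi)$ under $\phi$ and at most $v(\theta)$ under $\theta$. Hence $I_{\theta,\phi}[x_\phi^*,y_\theta^*]>0$. The linear program
$$\min\bigl\{d_\theta[z,y_\theta^*]:\ z\ge0,\ \ I_{\theta,\phi}[z,y_\theta^*]\ge1\text{ for }\phi\in B(\theta)\bigr\}$$
is thus feasible. Its objective is nonnegative, so it has a minimizer, and by homogeneity its value is $b(\theta)$. Adding a large multiple of $x_\theta^*$ to the minimizer costs nothing and gives (3.2).

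Suppose that $\phi\in B(\theta)$ and $b(\theta)=0$. Lemma 2.1 with $q_j=-d_\theta[z,j]$ gives $w\ge0$ such that $d_\theta[z+w,j]\le0$ for all $j$. By A2, $z+w$ is a multiple of $x_\theta^*$. Then $I_{\theta,\phi}[z+w,y_\theta^*]=0$, contradicting (3.2). ∎

**Theorem 3.1.** *If $\sigma$ is uniformly good and $B(\theta)\ne\emptyset$, then*
$$\liminf_{n\to\infty}\frac{L_n^\sigma(\theta)}{\log n}\ge b(\theta).$$

*Proof.* Let $\tau$ play $y_\theta^*$ at every stage, and put $w_n=E_\theta^{\sigma,\tau}\sum_{t\le n}x_t$. By (3.1) and homogeneity,
$$L_n^\sigma(\theta)\ge d_\theta[w_n,y_\theta^*]\ge b(\theta)\min_{\phi\in B(\theta)}I_{\theta,\phi}[w_n,y_\theta^*].\tag{3.3}$$
Fix $\phi\in B(\theta)$ and $n\ge2$. Write $P=P_\theta^{\sigma,\tau}$, $Q=P_\phi^{\sigma,\tau}$ and $2\Delta=v(\phi)-v(\theta)$. Define
$$S_t=\sum_{s\le t}\bigl(a_s-v(\theta)-\Delta\bigr),\qquad T=\inf\{t:S_t>\log n\},\qquad\Omega_n=\{T>n\}.$$
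Under $P$, the variables $a_t-v(\theta)$ have nonpositive conditional means. Lemma 2.2 shows that $\sup_{t\ge0}S_t$ is integrable, so $P(\Omega_n)\to1$.

Under $\phi$, let DM2 play $y_\theta^*$ through stage $T$ and $y_\phi^*$ afterwards. The event $\Omega_n$ still has probability $Q(\Omega_n)$, and the stages after $T$ contribute nonnegative expected loss. The earlier stages contribute
$$\sum_{t\le T\wedge n}\bigl(v(\phi)-a_t\bigr)=\Delta\,(T\wedge n)-S_{T\wedge n}\ge\Delta n\,\mathbf 1_{\Omega_n}-\log n-c.$$
Hence $\Delta n\,Q(\Omega_n)\le L_n^\sigma(\phi)+\log n+c$. For each $\alpha\in(0,1)$, it follows that $Q(\Omega_n)\le n^{\alpha-1}$ for large $n$.

The log-likelihood ratio of $P$ to $Q$ on $\mathcal H_n$ is $\sum_{t\le n}\lambda_t(\theta,\phi)$. Their relative entropy is therefore $I_{\theta,\phi}[w_n,y_\theta^*]$. It can only decrease on passing to the partition $\{\Omega_n,\Omega_n^c\}$, and binary entropy is at most $\log2$. Thus
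$$I_{\theta,\phi}[w_n,y_\theta^*]\ge P(\Omega_n)\log\frac1{Q(\Omega_n)}-\log2\ge(1-\alpha-o(1))\log n.$$
Substitute this in (3.3) and let $\alpha\to0$. ∎

**Definition 3.2** ([12]). A strategy $\sigma$ is *asymptotically optimal* if

(i) $\limsup_nL_n^\sigma(\theta)<\infty$ whenever $B(\theta)=\emptyset$, and

(ii) $\limsup_nL_n^\sigma(\theta)/\log n=b(\theta)$ whenever $B(\theta)\neq\emptyset$.

## 4 Optimal Strategies: The Probing Rule

### 4.1 Discussion and Result

Fix a parameter $\theta$ other than the top one. Write $b=b(\theta)$, and take $z$ from (3.2).

Suppose DM1 plays $\epsilon z$, for a small $\epsilon$, and puts his remaining probability on $x_\theta^*$. Against $y_\theta^*$ he loses $\epsilon b$ per stage and gains information at least $\epsilon$ against every higher parameter. This is the optimal exchange rate, but DM2 need not play $y_\theta^*$. Given the actions $(x_s,j_s)$, we measure the largest shortfall of information up to step $k$ by
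$$\Gamma_k=\max_{0\le m\le k}\ \max_{\phi>\theta}\Bigl\{\epsilon\,(m-m^{2/3})-\sum_{s\le m}I_{\theta,\phi}[x_s,j_s]\Bigr\}.\tag{4.1}$$
DM1 can insure himself against this shortfall at a bounded total cost.

**Proposition 4.1.** *There are a number $\epsilon=\epsilon_\theta>0$ and a rule $\pi_\theta$, which chooses $x_k$ as a function of $j_1,\dots,j_{k-1}$, such that for every sequence $j_1,j_2,\dots$ and every $k\ge0$,*
$$\sum_{s\le k}d_\theta[x_s,j_s]\le\epsilon bk-(2b+1)\Gamma_k+C.\tag{4.2}$$

The statement is deterministic. In Section 5, the part $2b\Gamma_k$ of the compensation refunds uninformative probes, and the remaining $\Gamma_k$ pays for trying higher parameters.

### 4.2 Proofs

We first show that, while probing, DM1 can place any small bet on DM2's next action that is fair under $y_\theta^*$. Put $\kappa=(2b+1)c|z|$ and
$$U=\{u\in\mathbb R^{\mathcal J}:\ \langle u,y_\theta^*\rangle=0,\ \|u\|_\infty\le\kappa\}.$$

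**Lemma 4.1.** *There is $\epsilon>0$ such that, for each $u\in U$, some mixed action $x(u)$ satisfies*
$$x(u)\ge\epsilon z\qquad\text{and}\qquad d_\theta[x(u),j]\le\epsilon\,(b-u(j))\quad\text{for all }j.$$

*Proof.* For each vertex $u$ of the polytope $U$, apply Lemma 2.1 to $q_j=b-u(j)-d_\theta[z,j]$. This gives $w\ge0$ with $d_\theta[z+w,j]\le b-u(j)$ for all $j$. Taking convex combinations gives such a $w$ for every $u\in U$, with $|w|\le W$ for one constant $W$. Set $\epsilon=1/(|z|+W)$ and
$$x(u)=\epsilon(z+w)+(1-\epsilon|z+w|)\,x_\theta^*.$$
The conclusion follows from (2.1). ∎

*Proof of Proposition 4.1.* For an infinite sequence of actions of DM2, let
$$\Phi(j_1,j_2,\dots)=(2b+1)\sup_{m\ge0}\ \max_{\phi>\theta}\Bigl\{m-m^{2/3}-\sum_{s\le m}I_{\theta,\phi}[z,j_s]\Bigr\}\in[0,\infty].$$
Let $J_1,J_2,\dots$ be auxiliary independent variables with law $y_\theta^*$, and define
$$V_k(j_1,\dots,j_k)=E\,\Phi(j_1,\dots,j_k,J_{k+1},J_{k+2},\dots).$$

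By (3.2), the variables $1-I_{\theta,\phi}[z,J_s]$ have nonpositive mean. Lemma 2.2, applied for each $\phi>\theta$, gives $V_0<\infty$. Changing one argument of $\Phi$ changes its value by at most $\kappa$. Hence every $V_k$ is finite and varies by at most $\kappa$ in its last argument. Since $V_{k-1}$ is the $y_\theta^*$-average of $V_k$ over that argument, the vector
$$u_k(j)=V_k(j_1,\dots,j_{k-1},j)-V_{k-1}(j_1,\dots,j_{k-1})$$
belongs to $U$.

**Rule $\pi_\theta$:** at step $k$, play $x_k=x(u_k)$.

The bounds of Lemma 4.1 telescope to
$$\sum_{s\le k}d_\theta[x_s,j_s]\le\epsilon bk-\epsilon V_k(j_1,\dots,j_k)+\epsilon V_0.$$
Keeping only the terms $m\le k$ in $\Phi$, and using $x_s\ge\epsilon z$, we get $\epsilon V_k\ge(2b+1)\Gamma_k$. This proves (4.2) with $C=\epsilon V_0$. ∎

**Remark 4.1.** Restricting the supremum in $\Phi$ to $m\le K$ turns $u_k$ into a finite sum. The resulting vector lies in $U$ and converges to $u_k$ as $K\to\infty$. Such approximations suffice, since errors that are summable in $k$ affect only the constant in (4.2).

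## 5 The Optimal Strategy

Each stage $t$ will have a *leader* $\theta_t\in\Theta$. A stage led by $\theta$ is either *plain*, meaning that $x_\theta^*$ is used, or a *$\theta$-probe*, meaning that $\pi_\theta$ is used. Among the first $n$ stages, let $N_n(\theta)$ count those led by $\theta$, and let $k_n(\theta)$ count the $\theta$-probes.

The *expense* of $\theta$ is the realized loss, relative to $v(\theta)$, of the stages with higher leaders:
$$R_n(\theta)=\sum_{t\le n}\bigl(v(\theta)-a_t\bigr)\mathbf 1\{\theta_t>\theta\}.$$
For $\theta$ other than the top parameter, define the *evidence* $\ell_n(\theta)$ and the *budget* $F_n(\theta)$ by
$$\Lambda_n(\theta,\phi)=\sum_{\theta\text{-probes }t\le n}\lambda_t(\theta,\phi),\qquad\ell_n(\theta)=\min_{\phi>\theta}\Lambda_n(\theta,\phi),$$
$$F_n(\theta)=\max_{0\le t\le n}\Bigl\{\epsilon_\theta\bigl(k_t(\theta)-2k_t(\theta)^{2/3}\bigr)-\ell_t(\theta)\Bigr\}.\tag{5.1}$$
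DM1 can compute all these quantities, and they vanish at $n=0$. Finally, let
$$h(m)=\log(m+1)+(\log(m+1))^{2/3}.$$
This function is increasing, and $\sum_me^{-h(m)}<\infty$.

**Strategy $\hat\sigma$.** At stage $n=1,2,\dots$:

1. The leader $\theta=\theta_n$ is the lowest non-top parameter with $R_{n-1}(\theta)>F_{n-1}(\theta)$. If there is none, the top parameter leads.
2. If $\theta$ is the top parameter, or if $\ell_{n-1}(\theta)\ge h(N_n(\theta))$, the stage is plain. Otherwise it is a $\theta$-probe, with $\pi_\theta$ applied to DM2's actions at the earlier $\theta$-probes.

Thus a parameter claims the lead when those above it have overspent its budget. If it is the true parameter, Proposition 4.1 pays for that budget. If it is lower than the true parameter, its expense drifts downward while its probes enlarge its budget, so it soon stops leading.

**Theorem 5.1.** *Under A1–A3, there is a constant $C$ such that for all $\theta\in\Theta$ and $n\ge1$,*
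$$L_n^{\hat\sigma}(\theta)\le b(\theta)\bigl(\log n+C(\log n)^{2/3}\bigr)+C.\tag{5.2}$$
*The strategy $\hat\sigma$ is asymptotically optimal.*

The rest of this section proves the theorem. For every non-top parameter, the strategy ensures that
$$R_n(\theta)\le F_n(\theta)+c,\qquad\ell_n(\theta)\le h(N_n(\theta))+c.\tag{5.3}$$
Indeed, the expense changes at stage $n$ only if $R_{n-1}(\theta)\le F_{n-1}(\theta)$, and the evidence changes only if $\ell_{n-1}(\theta)<h(N_n(\theta))$. Each change is at most $c$, and both right-hand sides in (5.3) are nondecreasing.

Since $k-2k^{2/3}\ge k/2$ for $k\ge64$, we also have, for $s\ge0$ and $\epsilon>0$,
$$\epsilon(k-2k^{2/3})\le s\quad\Longrightarrow\quad k\le64+2s/\epsilon.\tag{5.4}$$

From now on $\theta$ is the true parameter and $b=b(\theta)$. Call a nonnegative random variable $Y$ *tame* if $\sup_\tau E_\theta^{\hat\sigma,\tau}Y<\infty$. Put
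$$D_n=\sum_{t\le n}d_\theta[x_t,j_t]\,\mathbf 1\{\theta_t=\theta\}+R_n(\theta).$$
The leader $\theta_t$ is determined before stage $t$. By (2.2), for every $\tau$,
$$E\sum_{t\le n}\bigl(v(\theta)-a_t\bigr)\le ED_n+c\sum_{\phi<\theta}EN_n(\phi).\tag{5.5}$$
We bound the two terms in turn.

**Lemma 5.1.** *There are a tame $Y$ and a function $g(m)=\log(m+1)+C(\log(m+1))^{2/3}$, with $C\ge0$, such that*
$$D_n\le b\,g(N_n(\theta))+Y\qquad\text{for all }n.$$

*Proof.* If $\theta$ is the top parameter, then $D_n\le0$ by (2.1). Otherwise write $\epsilon=\epsilon_\theta$, $k=k_n(\theta)$ and $F=F_n(\theta)$.

For each $\phi>\theta$, apply Lemma 2.2 to $\xi_t=I_{\theta,\phi}[x_t,j_t]-\lambda_t(\theta,\phi)$, with $\chi_t$ the indicator of a $\theta$-probe. We obtain a tame $Y_1$ such that, for all $t$ and all $\phi>\theta$,
$$\Lambda_t(\theta,\phi)\ge\sum_{\theta\text{-probes }s\le t}I_{\theta,\phi}[x_s,j_s]-\epsilon\,k_t(\theta)^{2/3}-Y_1.$$
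Comparing (5.1) with (4.1), evaluated along the $\theta$-probes, gives $F\le\Gamma_k+Y_1$. Plain stages led by $\theta$ contribute at most zero to $D_n$. Therefore (4.2) and (5.3) yield
$$\begin{aligned}D_n&\le\epsilon bk-(2b+1)(F-Y_1)+C+(F+c)\\&=b\,(\epsilon k-2F)+(2b+1)Y_1+C+c.\end{aligned}\tag{5.6}$$

Put $H=h(N_n(\theta))+c$. By (5.1) and (5.3), $\epsilon(k-2k^{2/3})\le F+H$. Bounding $k^{2/3}$ by means of (5.4), we get
$$\epsilon k\le F+H+C\bigl(1+F^{2/3}+H^{2/3}\bigr).$$
Since $CF^{2/3}-F$ is bounded above,
$$\epsilon k-2F\le H+CH^{2/3}+C\le g(N_n(\theta))+C$$
for a suitable constant in $g$. Substitution in (5.6) proves the lemma. ∎

**Lemma 5.2.** *For every $\phi<\theta$, the total number $N_\infty(\phi)$ of stages led by $\phi$ is tame.*

*Proof.* We use downward induction on $\phi$. Assume that $N_\infty(\psi)$ is tame whenever $\phi<\psi<\theta$. This is vacuous for the parameter immediately below $\theta$.

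We first bound the expense of $\phi$. Let $m_n$ count the stages $t\le n$ with $\theta_t\ge\theta$, so that $N_n(\theta)\le m_n$. Apply Lemma 2.2 with $\xi_t=v(\theta)-a_t-d_\theta[x_t,j_t]$ and $\chi_t=\mathbf 1\{\theta_t=\theta\}$. Together with Lemma 5.1, this gives a tame $Y_2$ such that, for all $n$,
$$\sum_{t\le n}\bigl(v(\theta)-a_t\bigr)\mathbf 1\{\theta_t\ge\theta\}\le b\,g(m_n)+m_n^{2/3}+Y_2.$$
Consequently,
$$R_n(\phi)\le c\sum_{\phi<\psi<\theta}N_\infty(\psi)+Y_2+\Bigl[b\,g(m_n)+m_n^{2/3}-\bigl(v(\theta)-v(\phi)\bigr)m_n\Bigr].$$
The bracket is bounded above by a constant, because $v(\theta)>v(\phi)$. Hence $R^*=\sup_{n\ge0}R_n(\phi)$ is tame.

Next we bound the evidence for $\phi$. Under $\theta$, the process $\exp\Lambda_n(\phi,\theta)$ is a nonnegative martingale starting at $1$, whatever the strategy of DM2. By Ville's inequality, $\Lambda^*=\sup_{n\ge0}\Lambda_n(\phi,\theta)$ satisfies
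$$P\{\Lambda^*\ge s\}\le e^{-s}.$$
Thus $\Lambda^*$ is tame. Also $\ell_n(\phi)\le\Lambda^*$ for all $n$, since $\theta>\phi$.

It remains to count the two kinds of stages. The $m$-th stage led by $\phi$ can be plain only if $\Lambda^*\ge h(m)$. The expected number of plain stages led by $\phi$ is therefore at most $\sum_me^{-h(m)}<\infty$.

If stage $n$ is a $\phi$-probe, then $F_{n-1}(\phi)<R_{n-1}(\phi)$. With $k=k_{n-1}(\phi)$, definition (5.1) gives
$$\epsilon_\phi(k-2k^{2/3})\le F_{n-1}(\phi)+\ell_{n-1}(\phi)\le R^*+\Lambda^*.$$
By (5.4), the total number of $\phi$-probes is at most $65+2(R^*+\Lambda^*)/\epsilon_\phi$, which is tame. ∎

*Proof of Theorem 5.1.* By (5.5) and the two lemmas, $L_n^{\hat\sigma}(\theta)\le b(\theta)g(n)+C$, which implies (5.2). When $B(\theta)=\emptyset$ we have $b(\theta)=0$, so the loss is bounded.

The worst-case loss is nonnegative, because DM2 can play $y_\theta^*$ throughout. Thus (5.2) shows that $\hat\sigma$ is uniformly good. When $B(\theta)\ne\emptyset$, Theorem 3.1 and (5.2) now give
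$$\lim_{n\to\infty}\frac{L_n^{\hat\sigma}(\theta)}{\log n}=b(\theta).$$
Both parts of Definition 3.2 hold. ∎

**Remark 5.1.** Uniqueness of $x_\theta^*$ was used only to show that $B(\theta)\ne\emptyset$ implies $b(\theta)>0$. Theorems 3.1 and 5.1 remain valid without it, for any fixed choice of the optimal actions $x_\theta^*$.

## Appendix

*Proof of Lemma 2.2.* Assume $\kappa>0$, and write $S_n=\sum_{t\le n}\chi_t\xi_t$. For $r>0$, convexity gives
$$e^{r\xi_t}\le\cosh(r\kappa)+(\xi_t/\kappa)\sinh(r\kappa).$$
Hence $E[e^{r\xi_t}\mid\mathcal F_{t-1}]\le e^{r^2\kappa^2/2}$, and $\exp(rS_n-r^2\kappa^2m_n/2)$ is a supermartingale.

For $k\ge1$, let $A_k$ be the event that $m_n=k$ and $S_n>\eta k^{2/3}$ for some $n$. Ville's inequality with $r=\eta k^{-1/3}/\kappa^2$ gives
$$P(A_k)\le\exp\bigl(-\eta^2k^{1/3}/(2\kappa^2)\bigr).$$
Since $S_n\le\kappa m_n$, the supremum in the lemma is at most $\sum_k\kappa k\,\mathbf 1_{A_k}$. Its expectation is therefore at most $\sum_k\kappa k\exp(-\eta^2k^{1/3}/(2\kappa^2))<\infty$. ∎
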